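# One Round, Full Speedup: Dimension-Free Hybrid-Order Split Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hybrid-order split federated learning (SFL), clients train with forward passes only and the server uses back-propagation. For losses of effective rank $\kappa$, Kou et al. give a dimension-independent stationarity bound of $O(\sqrt{\kappa/(NBT)})+O(1/T)$ plus a drift-dependent floor. Here $N$ clients each make $O(B)$ forward passes in each of $T$ rounds. We propose ANCHOR-SFL, which has the same budget and no floor, and which improves the $1/T$ term when client data are i.i.d. Under a one-sided effective-rank condition on the sample losses, this term becomes $(\kappa/B)^{1/3}/T$. Under a two-sided condition, it becomes $\tilde O((\kappa/T)^{6/7}B^{-4/7}+1/B)$, which is of lower order in $B$ even for $T=1$. At high accuracy, a single round therefore gives linear speedup on nonconvex problems, in any dimension. The resulting rate is minimax optimal up to the square root of a logarithm, even among protocols with unlimited communication.

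## I. Introduction

SFL [2] places the first layers of a network on the clients and the rest on a server. An auxiliary head lets each client train without waiting for server gradients [3], [4]. HERON-SFL, due to Kou et al. [1], also replaces client-side back-propagation by zeroth-order (ZO) estimates. Its main theorem [1, Thm. 2] states that, for effective rank $\kappa$,
$$\min_t\mathbb E\|\nabla f(\theta_g^t)\|^2\le O\Big(\sqrt{\tfrac{\kappa}{NBT}}\Big)+O\Big(\tfrac1T\Big)+C_{\rm err},\tag{1}$$
where $C_{\rm err}$ accounts for smoothing and for the drift of the cut-layer activations.

The first term expresses *linear speedup*: accuracy $\varepsilon$ costs each client about $\kappa/(N\varepsilon^2)$ forward passes. The second term does not shrink with local work. Bound (1) therefore certifies accuracy $\varepsilon$ only after about $1/\varepsilon$ rounds. One client could work alone without communicating, but would be $N$ times slower. *How many rounds do dimension-free ZO clients need for linear speedup?*

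We show that the answer can be one. In the worst case, most forward passes go into measuring the gradient along many nearly flat directions. When sample gradients are bounded, their components in these directions change little during training, even if the iterate travels far in other directions. The clients can measure these components together at the start, and one client can then track the changes at lower-order cost.

Our contributions are as follows, with problem constants suppressed.

- We propose **ANCHOR-SFL**, which has forward-only clients and needs no assumption on drift or on the variance of the ZO estimator.
- Under the local, one-sided rank condition of [1], imposed on the sample losses, $O(\sqrt{N/\varepsilon})$ rounds give linear speedup (Theorem 1).
- Under a global, two-sided rank condition, $\tilde O(\sqrt\kappa N)$ rounds suffice at any accuracy. **One round** suffices once $\varepsilon$ is below $\kappa^{-2}N^{-4}$ by a polylogarithmic factor (Theorem 2). The leading term cannot be improved beyond its logarithmic factor (Proposition 1).

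## II. Related Works

### A. Split Federated Learning

Auxiliary-network SFL is analyzed in [3], [4], and [1] takes its drift assumption from this line of work. The later HO-SFL [5] returns activation gradients to forward-only clients. It obtains the rate $O(\sqrt{d_c/(PT)})$ for client dimension $d_c$ and $P$ perturbations, and communicates at every step.

### B. Zeroth-Order Optimization for Distributed Learning

The idea that the Hessian trace can replace the dimension is due to [6], [7]; see [12] for lower bounds. DeComFL [8] brings it to federated learning with one local step. HiSo [9] allows several local steps under assumptions on a Hessian approximation. Other federated ZO methods include [10], [11].

With first-order clients, Murata and Suzuki [13] and Patel et al. [14] save rounds by letting one client correct a jointly computed gradient. We adopt their communication pattern. Simulating their gradients by finite differences, however, costs a factor of the dimension. One-round guarantees are classical for strongly convex problems [15]. To our knowledge, all earlier nonconvex ZO guarantees with linear speedup need a number of rounds polynomial in $1/\varepsilon$.

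We also use these known ideas:

- anchored and recursive variance reduction [16], [17], including its binary-tree form [18];
- random subspaces [19] and preconditioned perturbations [22];
- the potential function of full-matrix AdaGrad [20], with selective storage as in online row sampling [21];
- Landau's interpolation argument for derivatives.

The steps specific to this paper are Lemmas 6 and 7 and their combination.

## III. Preliminaries

### A. SFL with Auxiliary Network

Client $i$ draws independent samples $\xi\sim\mathcal D_i$. Write $x=(\theta_c,\theta_a)\in\mathbb R^d$ for the client-side and auxiliary parameters, and $\ell(x;\xi)$ for the local loss. Put
$$F_i(x)=\mathbb E_{\mathcal D_i}\ell(x;\xi),\qquad F=\frac1N\sum_iF_i .$$
The global loss is $f(\theta_c,\theta_s)=\frac1N\sum_i\mathbb E_{\mathcal D_i}\ell_s(\theta_c,\theta_s;\xi)$. We measure stationarity by
$$\mathcal G=\|\nabla F(x)\|^2+\|\nabla_{\theta_s}f(\theta_c,\theta_s)\|^2 .$$

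The proof of (1) identifies $\nabla_{\theta_c}F$ with $\nabla_{\theta_c}f$. Under that identification, $\|\nabla f\|^2\le\mathcal G$. Without such a link, clients that never hear from the server have no information about $\nabla_{\theta_c}f$. We therefore state our results for $\mathcal G$.

We write $\|v\|_H^2=v^\top Hv$, $n=NBT$ and $\Lambda=\lceil\log_2(2n)\rceil$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides powers of $\Lambda$.

### B. Zeroth-Order Gradient Estimator

A *probe* at $x$ in direction $v$ is the quotient $[\ell(x+\mu v;\xi)-\ell(x;\xi)]/\mu$. It costs two forward passes. We describe the algorithm using its limit $\langle\nabla\ell(x;\xi),v\rangle$. Lemma 2 transfers the bounds to all sufficiently small $\mu>0$.

## IV. Proposed Algorithm: ANCHOR-SFL

Client 1 is the *lead client*. A round consists of one gather and one broadcast through the Fed-Server. The parameters are the number of local steps $h$, a batch size $b$ and a step size $\eta$. Random directions come from shared seeds.

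The **streamed variant** has four stages. Every probe uses a fresh sample and a fresh direction $u$, uniform on the sphere of radius $\sqrt d$.

**1. Model Initialization.** All clients start the round at a common *anchor* $x_0$.

**2. Anchor Measurement.** For each $k=0,\dots,h-1$, every client makes $b$ probes at $x_0$ and sends the values to the lead client. Let $g_k^0$ be the average of the $Nb$ vectors $\langle\nabla\ell(x_0;\xi),u\rangle u$ in batch $k$.

**3. Local Model Update.** At step $k$, the lead client averages $b$ vectors $\langle\nabla\ell(x_k;\xi)-\nabla\ell(x_0;\xi),u\rangle u$ to form $g_k^1$. It sets $x_{k+1}=x_k-\eta(g_k^0+g_k^1)$. It then broadcasts $x_h$ as the next anchor.

**4. Smashed Data Upload and Server Update.** In the last round, the lead client instead broadcasts $\hat x$, chosen uniformly from the $hT$ iterates $x_0,\dots,x_{h-1}$ of all rounds. Uniformly random clients upload, in total, the activations at $\hat x$ and the labels of $n_s=\lceil n/\kappa\rceil$ fresh samples. The server makes one SGD pass over them and returns a uniformly random iterate. It sends nothing back.

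The **subspace variant** replaces stages 2 and 3. Each round draws $S\in\mathbb R^{d\times M}$ with independent $\mathcal N(0,1/M)$ entries. Its iterates are $x_k=x_0+Sy_k$, with $y_0=0$. From here on, $u\sim\mathcal N(0,I_M)$ in this variant.

**2′. Anchor Measurement.** Every client makes $B$ probes at $x_0$. The lead client receives $v_0$, the average of the $NB$ vectors $\langle\nabla\ell(x_0;\xi),Su\rangle u$.

**3′. Local Model Update.** Set $y_{k+1}=y_k-\eta v_k$. For $1\le k<h$, let $a_k$ be the largest power of two dividing $k$, and put
$$k^-=k-a_k,\quad r_k=\|y_k-y_{k^-}\|,\quad \rho_k^2=\min\Big\{9Lr_k^2,\ 24Gr_k+\frac{18L}{h}r_k^2\Big\}+\frac{G^2}{Ln^2}.$$
The constants $L$ and $G$ are defined in Section V. For each of $ba_k$ fresh samples, apply the routine below with $\rho=\rho_k$ to
$$w=S^\top\big(\nabla\ell(x_k;\xi)-\nabla\ell(x_{k^-};\xi)\big).$$
Then $v_k$ is $v_{k^-}$ plus the average output. One inner product with $w$ costs two probes.

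**Sketch$(w,\rho)$.** The routine keeps a matrix $\Sigma$, reset to $\gamma I_M$ in each round.

1. Average $22\Lambda$ independent values of $\langle w/\rho,\Sigma^{-1/4}u\rangle^2$ to get $\hat q$.
2. If $\hat q>2\sqrt\gamma$, *store* $w$: measure all $M$ coordinates, add $ww^\top/\rho^2$ to $\Sigma$, and return $w$. Skip this step if it would bring the number of stores in the round above $18B/M$.
3. Otherwise return $\langle w,\Sigma^{-1/4}u\rangle\Sigma^{1/4}u$ for a fresh $u$.

Neither variant knows any Hessian matrix.

## V. Theoretical Analysis

### A. Convergence Analysis

**Assumption 1 (Smoothness and initial gap).** *Each $\ell(\cdot;\xi)$ and each $f(\theta_c,\cdot)$ is $L$-smooth. At initialization, $F$ and each $f(\theta_c,\cdot)$ exceed their infima by at most $\Delta$.*

**Assumption 2 (Bounded gradients).** *$\|\nabla\ell\|\le G$ and $\|\nabla_{\theta_s}\ell_s\|\le G$ everywhere.*

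**Assumption 3 (Representative lead client).** *$F_1-F$ is affine.*

**Assumption 4 (Low $\kappa$-effective rank).** *For some $\kappa\ge1$ and all $x,\xi$, there is a measurable choice of $H=H(x,\xi)$ with $0\preceq H\preceq LI$ and $\operatorname{tr}H\le\kappa L$ such that $\frac12\|\cdot\|_H^2-\ell(\cdot;\xi)$ is convex on the ball of radius $6\eta hdG$ about $x$.*

**Remark 1.** Assumption 3 holds in the i.i.d. setting. For $C^2$ losses, Assumption 4 says that $\nabla^2\ell\preceq H$ on the ball. It is Assumption 5 of [1], applied to sample losses and with the radius enlarged to cover $h$ steps. If the conditions of [1] are read as concerning only the mean loss, ours are stronger. Our server-side gap is uniform in $\theta_c$. This holds, for example, for cross-entropy with a zero-initialized output layer.

**Theorem 1 (Convergence rate under one-sided effective rank).** *Under Assumptions 1–4, the streamed variant, with the parameters of Appendix A-B and sufficiently small $\mu$, satisfies*
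$$\mathbb E\,\mathcal G\lesssim G\sqrt{\frac{\kappa L\Delta}{NBT}}+\frac{L\Delta}{T}\min\Big\{1,\Big(\frac\kappa B\Big)^{1/3}\Big\}.$$

**Remark 2.** Compared with (1), the floor is gone and local work reduces the second term. The floor disappears for a simple reason: the server trains after the client model is fixed. With $h=1$ the proof does not use Assumption 3. For arbitrarily heterogeneous clients it then gives the first two terms of (1) with no floor.

The main result uses a stronger curvature condition.

**Assumption 5 (Two-sided $\kappa$-effective rank).** *There is one matrix $H$, with $0\preceq H\preceq LI$ and $\operatorname{tr}H\le\kappa L$, such that for all $x,x',v,\xi$,*
$$|\langle\nabla\ell(x;\xi)-\nabla\ell(x';\xi),v\rangle|\le\|x-x'\|_H\|v\|_H .$$

For $C^2$ losses this means $-H\preceq\nabla^2\ell\preceq H$. It implies Assumption 4.

**Theorem 2 (Convergence rate under two-sided effective rank).** *Let Assumptions 1–3 and 5 hold, and let $N,B,T,d\ge1$. With the parameters of Appendix A-C and sufficiently small $\mu$, ANCHOR-SFL makes $O(B)$ forward passes per client per round and satisfies*
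$$\mathbb E\,\mathcal G\lesssim G\sqrt{\frac{\kappa L\Delta\Lambda}{NBT}}+\Lambda^{10}\min\left\{\frac{\kappa^{3/4}L\Delta}{T\sqrt B},\ \ \Big(\frac{\kappa L\Delta}{T}\Big)^{6/7}\frac{G^{2/7}}{B^{4/7}}+\frac{G^2}{B}\right\}.$$

**Remark 3.** Up to logarithms, the first entry of the minimum is below the leading term whenever $T\ge\sqrt\kappa NL\Delta/G^2$. This threshold does not involve $B$ or the accuracy. The second entry decays faster than $B^{-1/2}$. Hence, for $T=1$ and all $B$ above a threshold independent of $d$,
$$\mathbb E\,\mathcal G\lesssim G\sqrt{\frac{\kappa L\Delta\log(NB)}{NB}}.\tag{2}$$

A standard mean-estimation argument, in the spirit of [23], shows that more communication can improve (2) by at most its logarithmic factor.

**Proposition 1 (Optimality of the leading term).** *Fix $G,L,\Delta,\kappa$, and let $n$ and then $d$ be sufficiently large. Consider any protocol that accesses $\ell$ through at most $n$ function values in total, with unlimited communication. There is an i.i.d. instance satisfying Assumptions 1–5 on which $\mathbb E\|\nabla F(\hat x)\|^2\gtrsim G\sqrt{\kappa L\Delta/n}$.*

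### B. Client-side Resource Cost Analysis

Table I takes $G,L,\Delta=\Theta(1)$ and $N\le1/\varepsilon$. Every row uses $\tilde O(\kappa/(N\varepsilon^2))$ forward passes per client.

**Table I. Guaranteed cost of accuracy $\varepsilon$, up to logarithms.**

| Method | Rounds | Smashed samples uploaded |
|---|---|---|
| HERON-SFL [1], ignoring $C_{\rm err}$ | $1/\varepsilon$ | $\kappa/\varepsilon^2$ |
| Theorem 1 | $\sqrt{N/\varepsilon}$ | $1/\varepsilon^2$ |
| Theorem 2 | $\sqrt\kappa N$ | $1/\varepsilon^2$ |
| Theorem 2, $\varepsilon\le\kappa^{-2}N^{-4}$ | $1$ | $1/\varepsilon^2$ |

*1) Communication Load.* Each client sends at most $B$ probe values per round. The broadcast has $d$ numbers in the streamed variant and $M$ in the subspace variant.

*2) Peak Memory.* No client caches activations. The lead client keeps $O(d+NB)$ numbers in the streamed variant and $O(d+B)$ in the subspace variant, where $\Sigma$ is represented by the stored vectors.

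*3) FLOPs.* Our bounds count forward passes. The subspace variant also spends $O(Md)$ operations on each product with $S$, and does linear algebra in dimension $M$.

## VI. Conclusion

The $1/T$ term in the guarantee of HERON-SFL is not inherent to dimension-free hybrid-order SFL. Local work reduces it under a one-sided rank condition. Under a two-sided condition, one round attains the minimax rate at high accuracy, up to a logarithmic factor.

The results are theoretical: the constants are large and we report no experiments. We do not know whether the exponents $1/3$ and $4/7$ are optimal, or whether one round can suffice under Assumption 4 in place of Assumption 5.

## Appendix A. Proofs of Theorems

### A. Notation and Problem Setup Recap

Within a round we condition on the anchor $x_0$ and put $\Gamma=F(x_0)-\mathbb EF(x_h)$. The expectations of $\Gamma$ over all rounds sum to at most $\Delta$. By the next two lemmas, it suffices to bound $\mathcal E=\mathbb E\|\nabla F(\hat x)\|^2$ with exact directional derivatives.

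**Lemma 1 (Server-side contribution).** *With step size $\eta_s=\sqrt{2\Delta/(LG^2n_s)}$, the server's output satisfies $\mathbb E\|\nabla_{\theta_s}f\|^2\le G\sqrt{2\kappa L\Delta/n}$.*

*Proof.* Condition on $\hat x$. The stochastic gradients are unbiased, so each step lowers $\mathbb Ef$ by at least $\eta_s\mathbb E\|\nabla_{\theta_s}f\|^2-\eta_s^2LG^2/2$. Summing bounds the average by $\Delta/(\eta_sn_s)+\eta_sLG^2/2$. ∎

**Lemma 2 (Finite differences).** *As $\mu\to0$, the value of $\mathcal E$ converges to its value with exact directional derivatives.*

*Proof.* Run both versions with the same randomness. A probe has error at most $L\mu\|v\|^2/2$. There are finitely many operations. Since $\rho_k$ is bounded away from zero and $\Sigma\succeq\gamma I$, all of them are continuous except the comparison of $\hat q$ with $2\sqrt\gamma$. In the exact run, $\hat q$ is conditionally either zero or a scaled $\chi^2$ variable, so ties have probability zero. By induction $\hat x$ converges almost surely. Since $\nabla F$ is bounded and continuous, the claim follows. ∎

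**Lemma 3 (Second moment of a probe).** *Let $u\in\mathbb R^j$ be standard Gaussian or uniform on the sphere of radius $\sqrt j$. For every $w$ and every $A\succeq0$,*
$$\mathbb E\langle w,u\rangle u=w,\qquad\mathbb E\|\langle w,u\rangle u\|_A^2\le3\|w\|^2\operatorname{tr}A .$$

*Proof.* We have $\mathbb Euu^\top=I$. In the Gaussian case the second moment is $\|w\|^2\operatorname{tr}A+2w^\top Aw$. On the sphere it is $j/(j+2)$ times this. ∎

### B. Proof of Theorem 1

#### 1) Preliminary Lemma

**Lemma 4 (Gradient variation).** *Let $H=H(x_0,\xi)$ and $\delta=x-x_0$, with $\|\delta\|\le3\eta hdG$. Suppressing $\xi$,*
$$\|\nabla\ell(x)-\nabla\ell(x_0)\|^2\le6L\|\delta\|_H^2+8L\big(\ell(x_0)-\ell(x)+\langle\nabla\ell(x_0),\delta\rangle\big).$$

*Proof.* Let $\psi(v)=\frac12\|v\|_H^2-\ell(x_0+v)+\ell(x_0)+\langle\nabla\ell(x_0),v\rangle$. It is $2L$-smooth, and by convexity it is nonnegative for $\|v\|\le2\|\delta\|$. The point $\delta-\nabla\psi(\delta)/(2L)$ lies in this ball. Evaluating $\psi$ there gives $\|\nabla\psi(\delta)\|^2\le4L\psi(\delta)$. Now use $\nabla\ell(x)-\nabla\ell(x_0)=H\delta-\nabla\psi(\delta)$ and $\|H\delta\|^2\le L\|\delta\|_H^2$. ∎

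#### 2) Proof of Theorem 1

Take $b=\lfloor B/h\rfloor$ and $\eta\le1/L$, and write $g_k=g_k^0+g_k^1$. Since $\|g_k\|\le3dG$, the round stays within distance $3\eta hdG$ of $x_0$.

**Descent.** Anchor batch $k$ is independent of $x_0,\dots,x_k$, because it is first used at step $k$. By Assumption 3, $g_k$ is therefore conditionally unbiased for $\nabla F(x_k)$. Put
$$D_k=\mathbb E\|\nabla\ell(x_k;\xi)-\nabla\ell(x_0;\xi)\|^2,\qquad s_k=\frac{G^2}{Nb}+\frac{D_k}{b},$$
where $\xi\sim\mathcal D_1$ is fresh. Lemma 3 gives $\mathbb E\|g_k-\nabla F(x_k)\|_A^2\le3s_k\operatorname{tr}A$ for every fixed $A\succeq0$. Averaging Assumption 4 over samples and clients then yields
$$\mathbb EF(x_{k+1})\le\mathbb EF(x_k)-\frac\eta2\mathbb E\|\nabla F(x_k)\|^2+\frac32\eta^2\kappa Ls_k.\tag{3}$$
If $h=1$, then $D_0=0$, and summing over rounds gives
$$\mathcal E\le\frac{2\Delta}{\eta T}+\frac{3\eta\kappa LG^2}{NB}.\tag{4}$$

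Now let $\eta=1/L$ and $B\ge4000\kappa h^3$, so that $b\ge2000\kappa h^2$. Define
$$\mathcal A=\sum_{k<h}\mathbb E\|\nabla F(x_k)\|^2,\qquad\mathcal V=\frac{3\kappa}L\sum_{k<h}s_k,\qquad W=\Gamma+\frac{\mathcal V}2 .$$
Summing (3) over the whole round, and separately from step $k$ onward, gives
$$0\le\mathcal A\le2LW,\qquad F(x_0)-\mathbb EF(x_k)\le W.$$

**Variation within the round.** Write $x_k-x_0=p_k+z_k$, where $p_k=-\eta\sum_{j<k}\nabla F(x_j)$ and $z_k$ is a mean-zero martingale. With $\bar H=\mathbb E_{\mathcal D_1}H(x_0,\xi)$,
$$\mathbb E\|p_k\|^2\le\frac{2hW}{L},\qquad\mathbb E\|z_k\|_{\bar H}^2\le\mathcal V,\qquad\mathbb E\|x_k-x_0\|^2_{\bar H}\le4hW+2\mathcal V.$$
Assumption 3 and Jensen's inequality give $\|\nabla F(x_0)\|^2\le2D_k+2\mathbb E\|\nabla F(x_k)\|^2$. Hence
$$8L\,\mathbb E\langle\nabla F(x_0),x_k-x_0\rangle\le\tfrac14\|\nabla F(x_0)\|^2+64L^2\mathbb E\|p_k\|^2\le\tfrac12D_k+\tfrac12\mathbb E\|\nabla F(x_k)\|^2+128LhW.$$

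Average Lemma 4 over $\mathcal D_1$. The affine difference $F_1-F$ cancels in its last term, and we obtain
$$D_k\le320LhW+24L\mathcal V+\mathbb E\|\nabla F(x_k)\|^2 .$$
With $\mathcal V_0=3\kappa hG^2/(LNb)$, this gives
$$\mathcal V\le\mathcal V_0+\frac{966\kappa h^2}{b}W+\frac{72\kappa h}{b}\mathcal V\le\mathcal V_0+\frac W2+\frac{\mathcal V}2 .$$
Thus $\mathcal V\le2\mathcal V_0+W$, and so $W\le2\Gamma+2\mathcal V_0$. Summing $\mathcal A\le2LW$ over the rounds,
$$\mathcal E\le\frac{4L\Delta}{hT}+\frac{24\kappa hG^2}{NB}.\tag{5}$$

**Parameters.** Put $h_0=\sqrt{NBL\Delta/(\kappa G^2T)}$ and $h_1=(B/(4000\kappa))^{1/3}$.

- If both are at least 1, use (5) with $h=\lfloor\min\{h_0,h_1\}\rfloor$.
- Otherwise use (4) with $h=1$ and $\eta=\min\{1,h_0\}/L$.

In both cases
$$\mathcal E\lesssim\frac{L\Delta}{T}\Big(\frac1{h_0}+\min\Big\{1,\frac1{h_1}\Big\}\Big),$$
which is the claim. ∎

### C. Proof of Theorem 2

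For $m>0$ define
$$\beta(m)=2\cdot10^6\Lambda^5\Big(\frac{m^3}{B^2}+\frac mB\Big).$$
Until the last step of the proof, $h\ge1$ is an integer, $m=\kappa h$, and $\beta=\beta(m)\le1$. Run the subspace variant with
$$M=\lceil256m\Lambda\rceil,\qquad\eta=\frac1{18L},\qquad b=\Big\lfloor\frac B{h\Lambda^2}\Big\rfloor,\qquad\gamma=\frac{\kappa LM}B .$$

The condition $\beta\le1$ ensures $b\ge1$ and $h\le n$. The numbers $a_k$ take at most $\Lambda$ values, so a round has at most $bh\Lambda\le B/\Lambda$ calls to Sketch. Including stores, these use at most $41B$ inner products. This proves the claim about forward passes.

Put $\lambda=L/h$. Let $\|w\|_{H^{-1}}$ be the least $\|z\|$ with $w=H^{1/2}z$. Equivalently, it is the least $\rho$ such that $\langle w,v\rangle\le\rho\|v\|_H$ for all $v$.

#### 1) Preliminary Lemmas

**Lemma 5 (Square-root variation).** *For all $x,x',\xi$,*
$$\|\nabla\ell(x;\xi)-\nabla\ell(x';\xi)\|_{H^{-1}}\le2\sqrt{G\|x-x'\|}.$$

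*Proof.* Let $\psi(v)=\ell(x+v;\xi)-\ell(x'+v;\xi)$ and $w=\nabla\psi(0)$. Assumption 2 gives $|\psi|\le G\|x-x'\|$. Assumption 5 gives $|\psi(\pm v)-\psi(0)\mp\langle w,v\rangle|\le\|v\|_H^2$. Subtracting the two expansions,
$$\langle w,v\rangle\le G\|x-x'\|+\|v\|_H^2 .$$
Replace $v$ by $tv$, divide by $t$, and minimize over $t>0$. ∎

We use three standard Gaussian bounds.

- **(G1)** For fixed $A$, $\|AS\|\le\|A\|_F/\sqrt M+2\|A\|$ except with probability $e^{-M/2}$ [24, Props. 10.1 and 10.3].
- **(G2)** For a fixed subspace of dimension at most $M/16$, $\|S^\top a\|\ge\|a\|/2$ for all $a$ in it, except with probability $e^{-M/32}$ [25, Thm. II.13].
- **(G3)** A convex combination of $\chi^2_J/J$ variables exceeds 2 with probability at most $e^{-J/8}$. Also, $\Pr(\chi^2_J/J<1/2)\le e^{-J/11}$. Both follow from Chernoff's bound, the first together with Jensen's inequality.

**Lemma 6 (A good subspace).** *Fix $x_0$. With probability at least $1-1/(2n^2)$, the matrix $S$ is* good*, meaning that the following hold.*

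*(a) $\|H^{1/2}S\|^2\le9L$ and $\|H^{1/2}S\|_F^2\le2\kappa L$.*

*(b) For all $y,y',\xi$, with $r=\|y-y'\|$,*
$$\|\nabla\ell(x_0+Sy;\xi)-\nabla\ell(x_0+Sy';\xi)\|_{H^{-1}}^2\le\min\{9Lr^2,\ 24Gr+18\lambda r^2\}.$$

*(c) For all $y$, the vector $g=\nabla F(x_0+Sy)$ satisfies*
$$\|g\|\le2\|S^\top g\|+21\lambda\|y\|+7G/n .$$

*Proof.* Let $P$ project onto the eigenspaces of $H$ with eigenvalue above $\lambda$, and let $Q=I-P$. Then $\operatorname{rank}P\le\kappa L/\lambda=m$. By (G1) and (G3), except with probability $4e^{-M/8}$, we have (a) and
$$\|PS\|\le3,\qquad\|H^{1/2}QS\|\le3\sqrt\lambda.\tag{6}$$

*Part (b).* The first bound follows from (a) and Assumption 5. For the second, split the displacement into $PS(y-y')$ and $QS(y-y')$. Apply Lemma 5 to the first part and Assumption 5 to the second. By (6), the norm is at most $2\sqrt{3Gr}+3\sqrt\lambda\,r$. Squaring gives (b).

*Part (c).* If $\|y\|>G/\lambda$, the claim follows from $\|g\|\le G$. Otherwise $PSy$ lies in the $H$-ball of radius $3\sqrt LG/\lambda$ in the range of $P$. Fix, independently of $S$, a $\nu$-net of this ball in the $H$-norm, with $\nu=G/(n\sqrt\lambda)$. It can be chosen with at most $(1+6n\sqrt h)^m\le e^{3m\Lambda}$ points.

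For each net point $p$, let $E_p$ be spanned by the range of $P$ and $\nabla F(x_0+p)$. Its dimension is at most $m+1\le M/16$. So (G2) holds on every $E_p$, except with probability $e^{3m\Lambda-M/32}\le e^{-5\Lambda}$.

Choose $p$ with $\|PSy-p\|_H\le\nu$. By Assumption 5 and (6),
$$g=\nabla F(x_0+p)+H^{1/2}z,\qquad\|z\|\le3\sqrt\lambda\|y\|+\nu.$$
Put $e=QH^{1/2}z$. Then $g-e\in E_p$, $\|e\|\le\sqrt\lambda\|z\|$ and $\|S^\top e\|\le3\sqrt\lambda\|z\|$. Therefore
$$\|g\|\le2\|S^\top(g-e)\|+\|e\|\le2\|S^\top g\|+7\sqrt\lambda\|z\|,$$
which is (c). The total failure probability is at most $5e^{-5\Lambda}\le1/(2n^2)$. ∎

In Sketch, $\hat q$ is distributed as $q\chi^2_J/J$, where $J=22\Lambda$ and $q=w^\top\Sigma^{-1/2}w/\rho^2$. Define an *idealized run*, used only in the analysis, by two changes:

- each $S$ is redrawn until it is good;
- $\hat q$ is replaced by $q$ whenever $\hat q\notin[q/2,2q]$.

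There are at most $n$ rounds and at most $n$ calls to Sketch. By Lemma 6 and (G3), the real and idealized runs agree with probability at least $1-1/n$. Their values of $\mathcal E$ thus differ by at most $G^2/n$. The next two lemmas concern the idealized run.

**Lemma 7 (Accuracy of Sketch).** *The limit on stores never causes a store to be skipped. Conditionally on the past and on $w$, each output $\hat w$ satisfies*
$$\mathbb E\hat w=w,\qquad\mathbb E\|\hat w\|^2\le V\rho^2,\qquad V:=12M\gamma+72\kappa L.$$

*Proof.* We track the potential $\Phi=\operatorname{tr}\Sigma^{1/2}$, which starts at $M\sqrt\gamma$.

*Each store raises $\Phi$.* A store has $q\ge\sqrt\gamma$. Let $w'=(\sqrt\gamma/q)^{1/2}w/\rho$, so that $w'^\top\Sigma^{-1/2}w'=\sqrt\gamma$. Since $\Sigma\succeq\gamma I$, we get $w'^\top\Sigma^{-1}w'\le1$. Hence $\Sigma'=\Sigma+w'w'^\top\preceq2\Sigma$.

The updated matrix dominates $\Sigma'$. By concavity of $\operatorname{tr}X^{1/2}$ and operator monotonicity of the square root, $\Phi$ increases by at least
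$$\tfrac12w'^\top\Sigma'^{-1/2}w'\ge\frac{\sqrt\gamma}{2\sqrt2}\ge\frac{\sqrt\gamma}3.$$

*The potential stays small.* By Lemma 6(b), each $w/\rho$ equals $S^\top H^{1/2}z$ with $\|z\|\le1$. After $p$ stores, $\Sigma=\gamma I+YY^\top$ with $Y=S^\top H^{1/2}R$ and $\|R\|_F^2\le p$. By Lemma 6(a), the nuclear norm of $Y$ is at most $\sqrt{2\kappa Lp}$. Therefore
$$\frac{p\sqrt\gamma}3\le\Phi-M\sqrt\gamma\le\sqrt{2\kappa Lp}.$$
Even with no limit on stores, this forces $p\le18\kappa L/\gamma=18B/M$. It also gives $\Phi\le M\sqrt\gamma+6\kappa L/\sqrt\gamma$.

*The output.* A stored vector is returned exactly, and $\|w\|^2\le9L\rho^2$. Otherwise $q\le4\sqrt\gamma$. Lemma 3 then gives $\mathbb E\hat w=w$ and $\mathbb E\|\hat w\|^2\le3\rho^2q\Phi\le V\rho^2$. ∎

**Lemma 8 (Bound on the client-side contribution).** *In each round,*
$$\frac1h\sum_{k<h}\mathbb E\|\nabla F(x_k)\|^2\le C\Big(\frac{36L\Gamma}h+\Xi\Big)+\frac{147G^2}{n^2},$$
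*where $C$ is an absolute constant and*
$$\Xi=\frac{6MG^2}{NB}+\frac{G^2}{n^2}+4\beta^2G^2\,\mathbf 1\{\beta h>1\}.$$

*Proof.* Let $\phi(y)=F(x_0+Sy)$, $e_k=v_k-\nabla\phi(y_k)$ and $U=\sum_{k<h}\|v_k\|^2$.

*Anchor error.* For unconditioned $S$ and fixed $g$, $\mathbb E\|S^\top g\|^2=\|g\|^2$. Conditioning on a good $S$ at most doubles this. Lemma 3 gives $\mathbb E\|e_0\|^2\le6MG^2/(NB)$.

*Tracking error.* By Assumption 3 and Lemma 7, each output of Sketch at step $k$ has conditional mean $\nabla\phi(y_k)-\nabla\phi(y_{k^-})$, given everything before its sample is drawn. Martingale differences are orthogonal, so
$$\mathbb E\|e_k\|^2\le\mathbb E\|e_{k^-}\|^2+\frac{V\,\mathbb E\rho_k^2}{ba_k}.$$
An index $j\ge1$ occurs in the chain $k,k^-,(k^-)^-,\dots$ exactly when $j\le k<j+a_j$. Unrolling and summing gives
$$\sum_{k<h}\mathbb E\|e_k\|^2\le h\,\mathbb E\|e_0\|^2+\frac Vb\sum_{1\le k<h}\mathbb E\rho_k^2.$$

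We have $r_k\le\eta\sum_{k^-\le j<k}\|v_j\|$, and intervals $[k^-,k)$ of equal length are disjoint. Hence
$$\sum_kr_k\le\Lambda\eta\sum_{j<h}\|v_j\|,\qquad\sum_kr_k^2\le\Lambda\eta^2hU.$$
The bounds $b\ge B/(2h\Lambda^2)$ and $M\le257m\Lambda$ give $\Lambda V/(bL)\le\beta$. Therefore
$$\frac Vb\sum_k\rho_k^2\le\frac{hG^2}{n^2}+\beta\min\Big\{\frac{hU}{36},\ \frac{4G}3\sum_{j<h}\|v_j\|+\frac U{18}\Big\}.$$
If $\beta h\le1$, use the first entry of the minimum. Otherwise use the second, with $\frac43\beta G\|v_j\|\le\frac18\|v_j\|^2+4\beta^2G^2$. In both cases,
$$\sum_{k<h}\mathbb E\|e_k\|^2\le h\Xi+\tfrac14\mathbb EU.\tag{7}$$

*Descent.* By Lemma 6(a), $\phi$ is $9L$-smooth. Since $\eta=1/(18L)$,
$$\phi(y_{k+1})\le\phi(y_k)-\frac\eta2\|\nabla\phi(y_k)\|^2-\frac\eta4\|v_k\|^2+\frac\eta2\|e_k\|^2.$$
Summing and inserting (7),
$$\sum_{k<h}\mathbb E\|\nabla\phi(y_k)\|^2+\tfrac14\mathbb EU\le36L\Gamma+h\Xi.$$

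*Return to $\mathbb R^d$.* We have $\lambda^2\|y_k\|^2\le U/(324h)$, so Lemma 6(c) gives
$$\sum_{k<h}\|\nabla F(x_k)\|^2\le12\sum_{k<h}\|\nabla\phi(y_k)\|^2+5U+\frac{147hG^2}{n^2}.$$
The last two displays prove the lemma with $C=20$. ∎

#### 2) Proof of Theorem 2

Put $Z=\kappa L\Delta/T$. Average Lemma 8 over the rounds and add the coupling error $G^2/n$. This gives
$$\mathcal E\lesssim\frac Zm+\frac{m\Lambda G^2}{NB}+G^2\beta(m)^2\,\mathbf 1\{m\beta(m)>\kappa\}.\tag{8}$$

Bound (8) is in fact attainable for every real $m>0$:

- If $m<\kappa$, run the streamed variant with $h=1$ and $\eta=m/(\kappa L)$, and apply (4).
- If $m\ge\kappa$ and $\beta(m)\le1$, take $h=\lfloor m/\kappa\rfloor$. Then $m/2\le\kappa h\le m$, and $\beta(\cdot)$ is increasing.
- If $m\ge\kappa$ and $\beta(m)>1$, any output satisfies (8), because $\|\nabla F\|\le G$.

Choose $m=\min\{m_0,m_1\}$ with $m_0=\sqrt{ZNB/(\Lambda G^2)}$. The first two terms of (8) are then at most
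$$2G\sqrt{\frac{Z\Lambda}{NB}}+\frac Z{m_1}.$$

First take $m_1=c\,\kappa^{1/4}\sqrt B/\Lambda^{5/2}$ with a small absolute constant $c$. Then $m\beta(m)\le\kappa$, so the last term of (8) vanishes. Also $Z/m_1\lesssim\Lambda^{5/2}\kappa^{3/4}L\Delta/(T\sqrt B)$.

Next take $m_1=(ZB^4/G^2)^{1/7}$. Since $m^2/B^2\le m^6/B^4+1/B$,
$$\frac Z{m_1}+G^2\beta(m)^2\lesssim\Lambda^{10}\Big(\frac{Z^{6/7}G^{2/7}}{B^{4/7}}+\frac{G^2}B\Big).$$

Use whichever choice gives the smaller bound, and apply Lemmas 1 and 2. ∎

### D. Proof of Proposition 1

Set
$$\sigma=\frac G4,\qquad K=\Big\lceil\frac{\sqrt{n\kappa L\Delta/2}}{\sigma}\Big\rceil,\qquad\lambda=\frac{\kappa L}K,\qquad s^2=\frac{\lambda\Delta}2 .$$
Then $ns^2\le K\sigma^2$. For large $n$ we also have $\lambda\le L$, $s\le G/8$ and $s^2\gtrsim G\sqrt{\kappa L\Delta/n}$. The losses depend only on the first $K$ coordinates, and $\ell_s=0$.

Let $R$ be the Huber function with $R(0)=0$ whose gradient is the projection of $\lambda x$ onto the ball of radius $2s$. For a hidden vector $\omega$ and a sample $\zeta\sim\mathcal N(0,I_K/K)$, define
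$$\ell(x;\zeta)=R(x)-\big\langle s\omega+\sigma\zeta\,\mathbf 1\{\|\zeta\|\le2\},\,x\big\rangle.$$
If $\|\omega\|\le2$, all assumptions hold with $H=\lambda I_K$ and initial point $0$. Indeed, gradients are at most $4s+2\sigma\le G$, and the gap is at most $2s^2/\lambda=\Delta$. Moreover, $\nabla F(x)=\nabla R(x)-s\omega$.

Draw $\omega\sim\mathcal N(0,I_K/K)$ and first omit the indicator. Orthogonalize each query against the earlier queries to the same sample. Each query then reveals at most one number $s\langle\omega,u\rangle$, for a known unit vector $u$, plus independent $\mathcal N(0,\sigma^2/K)$ noise.

The posterior of $\omega$ is therefore Gaussian, and its precision matrix has trace at most $K^2+ns^2K/\sigma^2\le2K^2$. Its covariance thus has trace at least $1/2$. It follows that
$$\mathbb E\|\nabla R(\hat x)-s\omega\|^2\ge s^2/2.$$

The event that $\omega$ or some queried $\zeta$ has norm above 2 has probability at most $(n+1)e^{-K/2}$, which tends to zero. The squared error is at most $s^2(2+\|\omega\|)^2$. By Cauchy–Schwarz, this event contributes $o(s^2)$. Outside it, the indicator has no effect. Hence some $\omega$ with $\|\omega\|\le2$ gives $\mathbb E\|\nabla F(\hat x)\|^2\ge s^2/4$. ∎
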